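# The Price of Iteration in Exact Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact real evaluator does not know in advance how precisely it needs the $n$ inputs of an expression, so it computes them repeatedly. In this article we ask what this costs, counting only the time spent on the inputs. The benchmark is the cheapest single pass, chosen with hindsight, that is certified by a Taylor bound (or by ball arithmetic) and carries $\log_2 n$ guard bits. Suppose that doubling the precision of an input multiplies its running time by a factor between constants $\lambda>2$ and $\Lambda$. For expressions built from arithmetic, square root, exp, ln, arctan, cos and sin, we give an evaluator whose cost is within a constant factor of the benchmark. The constant depends only on $\lambda$ and $\Lambda$. For $\lambda=2$ we obtain a factor $O(\log n)$.

For $\lambda>2$ and polynomials of degree $d$, the evaluator is within a constant factor of every deterministic evaluator on every instance, apart from the cost of $O(\log nd)$ bits per input. Adding any one non-polynomial operation forces a loss of $\Omega(n)$ in this stronger comparison. For running times $q^\gamma$ with rational $\gamma>1$, we also determine, up to constants, the worst-case trade-off between cost and number of passes.

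## 1 Introduction

Exact real arithmetic delivers the value of an expression to a precision chosen by the user. Bottom-up systems [2, 3] raise a common working precision until the result is good enough. Top-down systems [1, 4] let each operation tell its arguments how precise they must be.

Keshishzadeh and Groote [1] develop a top-down system with relative errors. They use condition numbers to argue that some operations, such as a cancelling addition, have to recompute their arguments. We ask the corresponding quantitative question for whole expressions. *How much cheaper would evaluation be if we were told the right precision for every input?*

Neither approach is within a constant factor of that ideal.

- For $1+(x_1-x_2)$ at $x=(1+2^{-K},1)$, the addition procedure of [1] computes about $K$ bits of both inputs, even if only a few bits of the result are wanted.
- For $2^K(x_1-1)+x_2+\dots+x_n$ at $x=(1,\dots,1)$, a common working precision spends $K$ bits on all inputs, although only $x_1$ needs them.

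Condition numbers do not identify the right precisions either. The function $1+2^K(x_1-1)(x_2-1)$ has condition number zero at $(1,1)$. Nevertheless the two precisions must add up to about $K$, and the best split depends on the running times of the inputs.

In this article we show that hindsight is worth only a constant factor when the running times are superlinear in the sense of Definition 1. We count the time spent on the inputs, and write opt for the cost of the best certified single pass with $\log_2n$ guard bits (Definition 3). All evaluators are deterministic. The results are as follows.

1. One evaluator has cost $O(\mathrm{opt})$ for all expressions of the grammar of [1]. The constant does not depend on the expression or on $n$, and the evaluator need not know the running times (Theorems 4.1 and 4.2).
2. For polynomials it matches every other evaluator on every instance, up to a constant factor and the cost of a logarithmic number of bits per input. No such statement holds once any other operation of the grammar is added (Theorems 5.1 and 5.2).
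3. For running times $q^\gamma$ with rational $\gamma>1$, cost $O(L\cdot\mathrm{opt})$ can be achieved in $O((n/L)\log\mathrm{opt})$ passes, where $1\le L\le n$. For $L$ up to a constant fraction of $n$, cost $L\cdot\mathrm{opt}$ requires that many passes in the worst case (Theorem 6.1).

The upper bounds rest on convexity. The precision vectors that certify a result form a convex set, which depends on the unknown values of the inputs. We show that every failed evaluation yields a linear inequality that holds on this whole set. Its coefficients tell us how to divide processor time among the inputs.

**Overview.** Section 2 fixes the model. Section 3 extends perturbation analysis beyond first order and derives the inequality. Section 4 presents the evaluator. Section 5 compares it with arbitrary evaluators, and Section 6 counts passes. Sections 7 and 8 contain related work and open questions. Auxiliary facts are proved in Appendix A.

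## 2 Expressions: Representation & Cost

As in [1], a rational $m$ *approximates* a real $y$ *with precision* $q$ if $|y-m|<2^{-q}|m|$. We add inputs $x_1,\dots,x_n$ to the grammar of [1]:

$$E::=x_i\mid b\mid -E\mid E\cdot E\mid E+E\mid \tfrac1E\mid\sqrt E\mid e^E\mid\ln E\mid\arctan E\mid\cos E\mid\sin E .$$

Here $b$ is a rational constant. An expression is *polynomial* if it uses only the first five alternatives. It is *defined* at a point if no inverse is applied to zero and all arguments of square roots and logarithms are positive.

An *instance* consists of an expression $f$, an integer $p\ge1$ and a point $x\in(\mathbb R\setminus\{0\})^n$ at which $f$ is defined and nonzero. Zero is excluded because the representation cannot express it.

The inputs are black boxes. For an integer $q\ge1$, the call Compute$(x_i,q)$ returns an approximation of $x_i$ with precision $q$ after $c_i(q)$ units of processor time. The functions $c_i:[1,\infty)\to(0,\infty)$ are fixed and nondecreasing. Each call starts from scratch. Calls may share the processor, and an unfinished call reveals nothing.

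An *evaluator* for $(f,p)$ is a deterministic procedure that makes such calls and, on every instance, returns an approximation of $f(x)$ with precision $p$. Its *cost* on an instance is the total time given to calls, finished or not, in the worst case over valid answers. Computation on the answers is not charged.

**Definition 1.** The running times are *regular* if there are constants $2\le\lambda\le\Lambda$ such that

$$\lambda\,c_i(q)\le c_i(2q)\le\Lambda\,c_i(q)\qquad\text{for all } i \text{ and } q\ge1 .$$

They are *superlinear* if moreover $\lambda>2$.

For example, the times $w_iq^\gamma$ with $\gamma>1$ are superlinear for arbitrary weights $w_i>0$. Constants in $O(\cdot)$ depend only on $\lambda$ and $\Lambda$. Operations and inequalities on vectors are componentwise, and a scalar added to a vector is added to each component.

## 3 Sensitivity of Expressions to Perturbations in the Inputs

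We first define when a vector of precisions certifies a result (Sections 3.1 and 3.2). Then we show what a failed evaluation says about all such vectors (Section 3.3).

### 3.1 Error Bounds

Let $g$ be defined at $y$, and let $r\ge0$ be a vector of radii. The *Taylor bound* is

$$T_g(y,r)=\sum_{\alpha\neq0}\frac{|\partial^\alpha g(y)|}{\alpha!}\,r^\alpha\in[0,\infty].$$

Its linear part gives the componentwise analysis of [1].

The *ball bound* applies the Taylor bound to one operation at a time, in the manner of ball arithmetic [10]. We put $B_{x_i}=r_i$ and $B_b=0$. For an operation $\phi$ with argument tuple $h$ we put

$$B_{\phi(h)}(y,r)=T_\phi\big(h(y),B_h(y,r)\big).$$

Thus $B_{g+h}=B_g+B_h$ and $B_{gh}=|g(y)|B_h+|h(y)|B_g+B_gB_h$. Substitution of power series gives $T_g\le B_g$.

From now on $R$ denotes one of these two bounds. In both cases $R_g(y,\cdot)$ is a power series with nonnegative coefficients and no constant term. Hence, for $0<\theta\le1$ and every positive vector $s$,

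$$R_g(y,\theta r)\le\theta R_g(y,r),\qquad\text{and}\qquad z\mapsto R_g(y,s2^{-z})\ \text{ is convex}.\tag{1}$$

### 3.2 Sufficient Precisions

A *test* is a pair $(g,\rho)$ of an expression and a function of one variable. It *holds* at $(y,r)$ if $g$ is defined at $y$ and $R_g(y,r)<\rho(g(y))$. Each operation with a singularity contributes a test that keeps its argument away from the singularity.

| Subexpression | $\rho(t)$ in its test $(g,\rho)$ |
|---|---|
| $1/g$ | $\lvert t\rvert$ |
| $\sqrt g$, $\ln g$ | $\max(t,0)$ |
| $\arctan g$ | $\sqrt{1+t^2}$ |

We list the tests of $f$ with inner operations first. At the end we append the test $(f,\rho)$ with $\rho(t)=2^{-p}|t|$. In every test, $\rho$ is 1-Lipschitz, and $\rho(g(x))>0$ on an instance.

**Definition 2.** An expression $g$ is *safe* at $(y,r)$ if the tests contributed by the operations in $g$ hold there.

Lemma 1 (see Appendix A) allows us to move the centre. If $g$ is safe at $(y,r)$ and $|y'-y|+r'\le r$, then $g$ is safe at $(y',r')$ and

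$$|g(y')-g(y)|+R_g(y',r')\le R_g(y,r).\tag{2}$$

**Definition 3.** A vector $u\in[1,\infty)^n$ is *sufficient* for an instance if all tests hold at $(x,|x|2^{-u})$. We put

$$\mathrm{opt}=\inf\Big\{\sum_i c_i(u_i+\log_2n)\ :\ u\text{ is sufficient}\Big\}.$$

Every vector with large enough components is sufficient. By (1), the sufficient vectors form a convex set. Since $T\le B$, the Taylor bound gives the more demanding benchmark.

### 3.3 Perturbation Analysis of a Failed Test

An evaluator can compute error bounds at its approximation $m$, but sufficiency is defined at the unknown point $x$. The next theorem connects the two.

**Theorem 3.1.** *Fix an instance. Let $q_i\ge\log_2(8n)$, let $m_i$ approximate $x_i$ with precision $3q_i$, and put $r=|m|2^{-q}$. Let $(g,\rho)$ be one of the listed tests, and suppose that $g$ is safe at $(m,r)$ and $R_g(m,r)>\rho(g(m))/8$. Define*

$$a_i=r_i\frac{\partial R_g}{\partial r_i}(m,r),\qquad \sigma_i=\frac{a_iq_i}{\sum_ja_jq_j}.\tag{3}$$

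*Then every sufficient vector $u$ satisfies*

$$\sum_i\Big(\sigma_i+\frac1n\Big)\frac{u_i+5}{q_i}\ \ge\ \frac12 .\tag{4}$$

*Proof.* Write $F_y(z)=R_g(y,|m|2^{-z})$ and $M=F_m(q)$. Call $z$ *safe for* $y$ if $g$ is safe at $(y,|m|2^{-z})$. By Lemma 1, the series $R_g(m,\cdot)$ converges beyond $r$. So $F_m$ is differentiable at $q$, with gradient $-(\ln2)\,a$. We have $a\ge0$, and $a\ne0$ because $M>0$.

Put $w=u+5$ and $\varepsilon=1/(4n)$. Since $2^{-\varepsilon}\le1-\varepsilon/2$ and $2^{-q_i}\le\varepsilon/2$, every vector $z\le2q$ satisfies

$$|x-m|+|m|2^{-z-\varepsilon}\le|m|2^{-z}\big(2^{-q}+2^{-\varepsilon}\big)\le|m|2^{-z}.\tag{5}$$

We first show that $q+\varepsilon$ and $w$ are safe for $x$, and that

$$F_x(q+\varepsilon)\le M,\tag{6}$$

$$F_x(w)\le M.\tag{7}$$

**Proof for inequality (6).** Use (5) with $z=q$, and apply (2) to move the centre from $m$ to $x$. This gives (6), the safety of $q+\varepsilon$, and the bound $|g(x)-g(m)|\le M$.

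**Proof for inequality (7).** As $\rho$ is 1-Lipschitz, $\rho(g(x))\le\rho(g(m))+M<9M$. From $|m|\le2|x|$ we get $|m|2^{-w}\le|x|2^{-u}/16$. Since $u$ is sufficient, $w$ is safe for $x$, and (1) gives $F_x(w)\le\rho(g(x))/16<M$.

**Proof for inequality (4).** The vector $w$ may lie far beyond the precision to which $x$ is known, so we take only a short step towards it. Let

$$S=\sum_j\frac{w_j}{q_j},\qquad\theta=\frac1{1+2S},\qquad z=(1-\theta)(q+\varepsilon)+\theta w .$$

We apply the convexity in (1) to $g$ and to the tests inside $g$. It shows that $z$ is safe for $x$ and that $F_x(z)\le M$.

Since $\theta w_i\le q_i/2$ and $\varepsilon\le q_i/2$, we have $z\le2q$. By (5) and (2) we can move the centre back from $x$ to $m$:

$$F_m(z+\varepsilon)\le F_x(z)\le M=F_m(q).$$

The convex function $F_m$ lies above its tangent plane at $q$. Therefore

$$0\le a\cdot(z+\varepsilon-q)\le\theta\,a\cdot(w-q)+2\varepsilon\sum_ia_i .$$

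We divide by $\theta\,a\cdot q$ and use $\sum_ia_i\le a\cdot q$. This yields

$$1\le\sum_i\sigma_i\frac{w_i}{q_i}+2\varepsilon(1+2S)=\sum_i\Big(\sigma_i+\frac1n\Big)\frac{w_i}{q_i}+\frac1{2n},$$

and (4) follows. ∎

## 4 Approximating Expressions by Time Sharing

Algorithm 1 keeps one pending call for each input. It divides the processor according to the coefficients in (4), and revises the shares whenever a call finishes.

**Algorithm 1** (Evaluation of $f$ with precision $p$)

1. Put $q_0=\lceil\log_2n\rceil+3$. For each $i$, set $q_i\gets q_0$ and $m_i\gets$ Compute$(x_i,3q_i)$, and start the call Compute$(x_i,6q_i)$.
2. Put $r=|m|2^{-q}$. Go through the tests $(g,\rho)$ in order. For each, establish either $R_g(m,r)<\rho(g(m))/4$ (*success*) or $R_g(m,r)>\rho(g(m))/8$ (*failure*). Stop at the first failure.
3. If all tests succeed, return a rational $y$ with $|y-f(m)|\le2^{-p-2}|f(m)|$.
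4. Otherwise define $\sigma$ by (3) for the failed test. Choose rational shares $\beta_i\ge(\sigma_i+1/n)/3$ with $\sum_i\beta_i=1$.
5. Give the pending call of input $i$ the fraction $\beta_i$ of the processor, until some call finishes.
6. For each finished call, store its answer in $m_i$, double $q_i$, and start Compute$(x_i,6q_i)$. Go to step 2.

The first theorem needs no growth assumption. For a running time $c$ we write

$$\hat c(v)=\sum_{0\le k\le\log_2v}2^k\,c(v/2^k).$$

**Theorem 4.1.** *On every instance, Algorithm 1 terminates and approximates $f(x)$ with precision $p$. If $u$ is sufficient and $v_i=u_i+\lceil\log_2n\rceil+5$, its cost is at most*

$$3\sum_i\hat c_i(72v_i).$$

*Proof.* **The steps can be carried out.** When step 2 reaches a test $(g,\rho)$, all earlier tests have succeeded, so $g$ is safe at $(m,r)$. By Lemma 2 (see Appendix A), we can approximate $g(m)$, $R_g(m,r)$ and the $a_i$ arbitrarily well.

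At least one of the two strict inequalities in step 2 is true unless $R_g(m,r)=\rho(g(m))=0$. That case is impossible, since (2) would give $g(x)=g(m)$, whereas $\rho(g(x))>0$. So one of the inequalities is eventually established. In step 4 the lower bounds add up to $2/3$, so approximations of $\sigma$ suffice.

**The output is correct.** If all tests succeed, (2) gives $|f(x)-f(m)|<2^{-p-2}|f(m)|$. Since $|y|\ge\frac78|f(m)|$, we obtain

$$|f(x)-y|<2^{-p-1}|f(m)|<2^{-p}|y|.$$

**The cost is bounded.** Consider any time interval after step 1 during which the algorithm runs, and let $t$ be its length. Let $t_i(q)$ be the processor time that input $i$ receives in this interval while $q_i=q$. The *level* $q$ ranges over $q_0,2q_0,4q_0,\dots$. We have $\sum_{i,q}t_i(q)=t$ and $t_i(q)\le c_i(6q)$.

By Theorem 3.1, $\sum_i\beta_iv_i/q_i\ge1/6$ at every moment. Integrating over the interval gives

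$$\sum_{i,q}t_i(q)\frac{v_i}q\ge\frac t6 .$$

The terms with $q\ge12v_i$ contribute at most $t/12$. For each other level there is a unique integer $k=k(i,q)\ge0$ with $6v_i\le2^kq<12v_i$. For fixed $i$, different levels have different $k$. Since $v_i/q\le2^k/6$, we obtain

$$t\le2\sum_i\sum_{q<12v_i}2^{k(i,q)}\,t_i(q),\qquad t_i(q)\le c_i\big(72v_i/2^{k(i,q)}\big).\tag{8}$$

Hence $t\le2\sum_i\hat c_i(72v_i)$. Every call takes time at least $\min_ic_i(1)>0$, so the algorithm terminates. Step 1 costs $\sum_ic_i(3q_0)\le\sum_i\hat c_i(72v_i)$. ∎

**Theorem 4.2.** *On every instance, the cost of Algorithm 1 is*

- *(i) $O(\mathrm{opt})$ if the running times are superlinear;*
- *(ii) $O(\mathrm{opt}\cdot\log 2n)$ if the running times are regular.*

*Proof.* Let $u$ be sufficient and put $V=\sum_ic_i(72v_i)$. Since $72v_i\le2^9(u_i+\log_2n)$, we have $V\le\Lambda^9\sum_ic_i(u_i+\log_2n)$. It therefore suffices to compare the cost with $V$.

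(i) We have $\hat c_i\le c_i\sum_{k\ge0}(2/\lambda)^k$. By Theorem 4.1, the cost is at most $3\lambda V/(\lambda-2)$.

(ii) Let $k_0=\lceil\log_2n\rceil+1$. The levels of input $i$ with $k(i,q)\ge k_0$ are its lowest levels. Together they need time at most $\sum_{k\ge k_0}2^{-k}c_i(72v_i)\le V/n$. Since $\beta_i\ge1/(3n)$, they are finished within time $3V$ after step 1.

We apply (8) to the rest of the run. Only terms with $k<k_0$ occur, and $2^kc_i(72v_i/2^k)\le c_i(72v_i)$. So the rest lasts at most $2k_0V$, and the total cost is at most $(2k_0+4)V$. ∎

With the ball bound, step 2 is one bottom-up sweep through the expression. All the $a_i$ then come from one top-down sweep by the chain rule. Each round thus uses a linear number of evaluations of the operations $\phi$, the functions $T_\phi$ and their derivatives. With the Taylor bound we claim only that the steps are computable.

Some growth condition is necessary in Theorem 4.2.

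**Theorem 4.3.** *Let $c_i(q)=q^\gamma$ with $0<\gamma<1$, and let $L<n^{1-\gamma}$. There is a polynomial expression $f$ such that every evaluator for $(f,1)$ has cost above $L\cdot\mathrm{opt}$ on some instance.*

*Proof.* Take $f=1+2^{nK+2}\prod_i(x_i-1)$. Lemma 3 (see Appendix A) applies with $b=1$. It gives an instance of cost at least $nK^\gamma$ in which $x_j=1$ and all other inputs equal $1+2^{-K}$.

At this point both error bounds equal $2^{nK+2}r_j\prod_{i\ne j}(2^{-K}+r_i)$. So the vector with $u_j=nK+4$ and all other components $2$ is sufficient. Thus $\mathrm{opt}\le(1+o(1))(nK)^\gamma$ as $K\to\infty$, and a large $K$ proves the claim. ∎

## 5 Comparing with Arbitrary Evaluators

An evaluator might justify its result without our error bounds. We show that this gains little for polynomials (Section 5.1), but can gain a factor of order $n$ otherwise (Section 5.2).

### 5.1 Polynomial Operations

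**Theorem 5.1.** *Let the running times be superlinear. Let $f$ be a polynomial expression of degree at most $d\ge1$ in each input, and let $A$ be any evaluator for $(f,p)$. On every instance, Algorithm 1 with the Taylor bound has cost*

$$O\Big(\mathrm{cost}(A)+\sum_ic_i(\log_2 2nd)\Big).$$

*Proof.* Run $A$ on $x$, answering each call Compute$(x_i,q)$ by a rational within $2^{-q-2}|x_i|$ of $x_i$. Let $q_i$ be the highest precision of a finished call on input $i$, or $0$ if there is none. Let $z$ be the output.

Put $\delta=|x|2^{-q-2}$. Every answer is also valid for every point $y$ of the box $|y-x|\le\delta$. Indeed, an answer $m$ to a call of precision $q'\le q_i$ satisfies $|y_i-m|\le2^{-q'-1}|x_i|<2^{-q'}|m|$.

The points with $f(y)\ne0$ are dense in the box, and $A$ is correct at those points. So $|f(y)-z|\le2^{-p}|z|$ throughout the box. As $|z|\le2|f(x)|$, we get

$$|f(y)-f(x)|\le2^{2-p}|f(x)|.$$

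Proposition 1(ii) (see Appendix A) now gives $T_f(x,\delta/(8nd^2))<2^{-p}|f(x)|$. A polynomial expression has no other test, so $q+5+\log_2(nd^2)$ is sufficient. Hence

$$\mathrm{opt}\le\sum_ic_i(q_i+5\log_2 2nd)\le\Lambda\sum_{q_i>0}c_i(q_i)+\Lambda^4\sum_ic_i(\log_2 2nd).$$

The sum over $q_i>0$ is at most $\mathrm{cost}(A)$. Theorem 4.2(i) completes the proof. ∎

The evaluator $A$ may be designed for the particular point $x$, as long as it remains correct elsewhere.

### 5.2 Other Operations

**Theorem 5.2.** *Let $\phi$ be any one of inverse, square root, exp, ln, arctan, cos and sin. Let all inputs have the same regular running time $c$. For every $n$ and all large integers $K$, there is an expression $f$ with $O(n)$ operations from $\{-,\cdot,+,\phi\}$ that has the following property. Every evaluator for $(f,1)$ has cost at least $n\,c(K)$ on an instance on which another evaluator has cost at most $\Lambda^2c(K)$.*

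*Proof.* Each choice of $\phi$ provides a bounded, nonconstant analytic function $H$ on $\mathbb R$:

- for the inverse, $H(t)=1/(1+t^2)$;
- for the exponential, $H(t)=e^{-t^2}$;
- for square root and logarithm, $H(t)=\phi(1+(t+1)^2)-\phi(1+t^2)$;
- in the remaining cases, $H=\phi$.

Let $h=\kappa(H-H(0))^2$, where the rational $\kappa>0$ is chosen so that $0\le h\le1$. Choose a rational $b\in(0,1]$ with $h(b)>0$, and put

$$f=1+2^K\prod_ih\big(2^K(x_i-1)\big).$$

For large $K$ we have $1+2^Kh(b)^n\ge3$. Lemma 3 then gives an instance with $x_j=1$ on which the cost is at least $n\,c(K)$.

A second evaluator begins with Compute$(x_j,2K+2)$. If the answer proves $|x_j-1|\le2^{-2K}$, it returns $1$. Otherwise it runs Algorithm 1. Since $h$ has a double zero at $0$, the first case implies $1\le f(x)<3/2$ for large $K$, so this evaluator is correct. When $x_j=1$, the first case always occurs, and the cost is $c(2K+2)\le\Lambda^2c(K)$. ∎

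Since $c(K)\to\infty$, no additive term that depends only on the number of operations can absorb this loss. The second evaluator exploits the boundedness of $h$ on the real line, which a power series majorant cannot express.

## 6 Trading Cost for Passes

A *pass* is a set of calls that are chosen together and all completed before the next set is chosen. Algorithm 1 reconsiders its choices after every finished call. We now show that a constant overhead requires many passes.

**Theorem 6.1.** *Let $c_i(q)=q^\gamma$ with rational $\gamma>1$, and let opt refer to the Taylor bound.*

- *(i) For $1\le L\le n$, there is an evaluator for all expressions that has cost $O(L\cdot\mathrm{opt})$ and makes $O\big((n/L)\log(2\,\mathrm{opt})\big)$ passes.*
- *(ii) Let $1\le L\le n/4^{\gamma+2}$, and let $s\ge\log_2n$ be an integer. There is a polynomial expression $f$ with the following property. Every evaluator for $(f,1)$ whose cost is always at most $L\cdot\mathrm{opt}$ makes at least $s\lfloor n/(4^{\gamma+2}L)\rfloor$ passes on some instance with $\log\mathrm{opt}=O(s)$.*

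*Proof.* (i) The running times are known. So we can simulate the clock of Algorithm 1 and issue each call only at the moment it would finish. The simulated run has length $t=O(\mathrm{opt})$.

Phase $j\ge1$ consists of the calls that finish in $[2^{j-1},2^j)$. Before each nonempty phase we make one pass that requests all inputs with precision $\lfloor(L2^j/n)^{1/\gamma}\rfloor$, provided that this number is positive. The pass costs at most $L2^j$, and its answers serve all calls of the phase that cost at most $L2^j/n$.

The calls of the phase cost less than $2^j$ in total, so fewer than $n/L$ of them remain. Each gets a pass of its own. There are at most $1+\log_2t$ phases, and the total cost is at most $t+4Lt$.

(ii) Put $\ell=\lfloor n/(4^{\gamma+2}L)\rfloor$ and $N=s\ell$. We hide a chain of $N$ pointers in the digits of the inputs.

**The tree.** An inner node at depth $j\in\{0,\dots,N-1\}$ has an index $i$, a point $z\in\mathbb Q^n$ and the *scale* $K(j)=2^{\lfloor j/\ell\rfloor+4}n^2$. The root has index $1$ and point $(1,\dots,1)$.

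The children of a node carry labels $a\in\{1,\dots,n+2\}$. The point of child $a$ is obtained by adding $a2^{-K(j)}$ to $z_i$. Children $n+1$ and $n+2$ are leaves, with signs $+1$ and $-1$. If $j<N-1$, there is also an inner child with label and index $a$ for every $a\le n$ that is not yet the index of a node of scale $K(j+1)$ on the path.

Along a path, each coordinate changes at most once per scale. A change at scale $K$ is at most

$$(n+2)2^{-K}\le2^{-K/2-2}.\tag{9}$$

In particular, all points lie in $[1,2]^n$.

We identify a leaf with its point $y$. Let $K_i$ be the largest scale at which coordinate $i$ changes on the path to $y$, or $0$ if it never changes. Let $D_y$ be the closed complex polydisc with centre $y$ and radii $2^{-K_i-2}$.

Suppose that the path leaves a node with index $i$, point $z$ and scale $K$ through child $a$. Later changes of coordinate $i$ add up to at most $2(n+2)2^{-2K}\le2^{-K}/12$. Hence

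$$\big|2^K(\zeta_i-z_i)-a\big|\le\tfrac14+\tfrac1{12}=\tfrac13\qquad\text{for all }\zeta\in D_y.\tag{10}$$

**The polynomial.** We use Runge's theorem [18]: a function holomorphic near a compact subset of $\mathbb C$ with connected complement is a uniform limit of polynomials on that set. It gives polynomials $P_a$ that are arbitrarily close to $1$ on the disc $|t-a|\le1/3$, and to $0$ on the corresponding discs around the other labels. These discs are symmetric about the real axis, so the coefficients can be taken real, and then rational.

We define polynomials from the leaves upwards. A leaf gets its sign. An inner node $\nu$ with index $i$, point $z$, scale $K$ and children $\nu a$ gets

$$f_\nu=\sum_aP_a\big(2^K(x_i-z_i)\big)\,f_{\nu a}.$$

We choose the $P_a$ for this node after the $f_{\nu a}$, which are bounded on the finitely many polydiscs $D_y$. By (10), we can arrange that $|f_\nu-f_{\nu a}|\le1/(16N)$ on $D_y$ whenever the path to $y$ passes through $\nu a$.

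Let $f$ be the polynomial of the root. On each $D_y$ it is within $1/16$ of the sign of $y$.

**The benchmark at a leaf.** We have $|f-f(y)|\le1/8<|f(y)|/2$ on $D_y$. By Proposition 1(i) and $|y_i|\le2$, the vector $u_i=K_i+4+\log_2n$ is sufficient at $y$.

Let the parent of $y$ have scale $K$. At most $\ell$ coordinates change at each of the scales $K,K/2,\dots$, and $4+2\log_2n\le K(0)/n$. Therefore

$$\mathrm{opt}\le\ell\sum_{k\ge0}(2K/2^k)^\gamma+n(K/n)^\gamma\le2^{\gamma+2}\ell K^\gamma.\tag{11}$$

In particular, $\log\mathrm{opt}=O(s)$ at every leaf.

**The adversary.** After $j$ passes, the adversary is at a node $\nu_j$ of depth $j$ whose index has never been called with precision above $K(j)/2$. It starts at the root. On seeing pass $j+1$, it moves to a child $\nu_{j+1}$ and answers all calls with the coordinates of that child's point.

The answers of the first $j$ passes are valid for both leaf children of $\nu_j$. Indeed, after an answer with precision $q$, that coordinate changes only at scales $K\ge2q$. By (9), these changes add up to at most $2^{-q-1}$, while the answer is at least $1$.

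The values of $f$ at the two leaves have opposite signs, so the evaluator must make pass $j+1$. Its first $j+1$ passes are part of a run on such a leaf. By (11), they cost at most $2^{\gamma+2}L\ell K(j)^\gamma$. Thus at most $4^{\gamma+1}L\ell\le n/4$ inputs are called in them with precision above $K(j)/2$.

The tree excludes at most $\ell\le n/4$ further indices. Since $K(j+1)\ge K(j)$, a suitable child $\nu_{j+1}$ exists whenever $j<N-1$. On a leaf child of $\nu_{N-1}$, the evaluator therefore makes at least $N$ passes. ∎

The construction in (ii) puts no bound on the degree of $f$.

## 7 Related Work

The closest earlier work is by van der Hoeven [5, 6]. He compares the total cost of re-evaluating an expression with the cost of an optimal choice of precisions, and proposes balanced tolerances and the doubling of running times. Geppert and Wilhelm [7] study how to distribute an error bound over an expression graph. These works also charge for inner operations, which we do not. We are not aware of an earlier bound on the input cost that is independent of both the expression and the number of inputs.

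Geometric growth of a single working precision is the standard bottom-up strategy, and Flatt and Panchekha [9] note its competitiveness. The Reval system [8] computes sound non-uniform precisions from condition numbers, and guesses when its intervals are too wide. Its distance from an offline assignment is measured experimentally. The grammar, the representation and the question of when iteration is necessary come from [1].

Logarithmic convexity of power series is classical [19]. Once Theorem 3.1 is available, choosing precisions becomes an online covering problem. The shares in Algorithm 1, including the term $1/n$, follow the update rules of [11, 12]; see [13] for a recent treatment through martingales. We claim no novelty for this scheduling technique. What is new is that a failed evaluation at an approximate point supplies a valid covering constraint, together with the consequences for exact real arithmetic.

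The comparison in Section 5 is instance optimality in the sense of Fagin, Lotem and Naor [14]. Competing with the cheapest certificate is the subject of Charikar et al. [15], and Lemma 3 is the usual adversary for a disjunction. Pointer chasing is a standard source of lower bounds on rounds [16].

## 8 Conclusion

For superlinear running times, the need to discover the right precisions raises the input cost by only a constant factor over the best certified pass with logarithmically many guard bits. For the running times of Section 6, keeping that factor constant can require on the order of $n\log\mathrm{opt}$ passes.

Two questions remain open. The first concerns linear running times. We prove an overhead of $O(\log n)$ there, between a constant for $q^\gamma$ with $\gamma>1$ and a power of $n$ for $\gamma<1$. We do not know whether the logarithm is necessary. The second is whether a similar bound holds when the arithmetic on the answers is charged as well. We have not optimised the constants, and we make no claim about practical speed.

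## A Auxiliary Propositions & Lemmas

**Proposition 1.** *Let $M>0$ and $r>0$.*

- *(i) If $g$ is holomorphic near the closed polydisc with centre $y$ and radii $r$, and $|g-g(y)|\le M$ on that polydisc, then $T_g(y,r/(2n))\le M$.*
- *(ii) If $g$ is a polynomial of degree at most $d\ge1$ in each variable, and $|g-g(y)|\le M$ on the real box with centre $y$ and radii $r$, then $T_g(y,r/(8nd^2))<M/4$.*

*Proof.* (i) Cauchy's estimates give $|\partial^\alpha g(y)|r^\alpha/\alpha!\le M$ for $\alpha\ne0$. So the Taylor bound is at most $M\big((1-\frac1{2n})^{-n}-1\big)\le M$.

(ii) Markov's inequality [17] states that $\max_{[-1,1]}|P'|\le d^2\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $d$. Applying it repeatedly gives $|\partial^\alpha g(y)|r^\alpha\le d^{2|\alpha|}M$ for $\alpha\ne0$. So the Taylor bound is at most $M(e^{1/8}-1)<M/4$. ∎

**Lemma 1.** *Let $g$ be safe at $(y,r)$.*

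- *(i) For some $\eta>0$ we have $R_g(y,r+\eta)<\infty$, and $g$ is defined and equal to its Taylor series at $y$ on the real box with radii $r+\eta$.*
- *(ii) If $r'\ge0$ and $|y'-y|+r'\le r$, then $g$ is safe at $(y',r')$ and inequality (2) holds.*

*Proof.* (i) We use induction on $g$. Inputs and constants are immediate, so let $g=\phi(h)$. If $\phi$ contributes a test, the strict inequality $R_h(y,r)<\rho(h(y))$ persists by continuity at $r+\eta$ for small $\eta$. The Taylor series of $\phi$ at $h(y)$ converges absolutely and represents $\phi$ within distance $\rho(h(y))$. If $\phi$ contributes no test, it does so everywhere. Substituting the series of $h$ proves the claim, with

$$R_g(y,r+\eta)\le T_\phi\big(h(y),R_h(y,r+\eta)\big)<\infty.\tag{12}$$

(ii) First let $R=T$. By (i), for small $\xi$ we have

$$g(y'+\xi)-g(y)=\sum_{\alpha\ne0}\frac{\partial^\alpha g(y)}{\alpha!}\,(y'-y+\xi)^\alpha .$$

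Expand both sides in $\xi$, take absolute values of the coefficients, and set $\xi=r'$. The triangle inequality gives (2).

Applying (2) to a test $(h,\rho)$ inside $g$ gives

$$T_h(y',r')<\rho(h(y))-|h(y')-h(y)|\le\rho(h(y')),$$

which proves safety.

For $R=B$ we use induction on $g=\phi(h)$. By the induction hypothesis, $|h(y')-h(y)|+B_h(y',r')\le B_h(y,r)$. The single operation $\phi$ is safe at $(h(y),B_h(y,r))$. Applying the Taylor case to $\phi$, with new centre $h(y')$ and new radii $B_h(y',r')$, proves the claim. ∎

**Lemma 2.** *Let $g$ be safe at $(m,r)$, where $m$ and $r>0$ are rational. Then $g(m)$, $R_g(m,r)$ and the first derivatives of $R_g$ with respect to $r$ can be computed to any absolute accuracy.*

*Proof.* The value $g(m)$ and the coefficients of $R_g(m,\cdot)$ are computable. So it suffices to find rationals $\eta>0$ and $M$ with $R_g(m,r+\eta)\le M$. They give geometric bounds on the tails of the series and of its derivatives, at all radii strictly below $r+\eta$.

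We find them by induction on $g=\phi(h)$. By the induction hypothesis, $R_h(m,r+\eta)$ is computable for small $\eta$. If $\phi$ contributes a test, we search for an $\eta$ at which that test can be verified; Lemma 1(i) shows that the search ends. Inequality (12) and the explicit Taylor series of $\phi$ then provide $M$. ∎

**Lemma 3.** *Let all inputs have running time $c$. Let $K\ge1$ be an integer and let $b\in(0,1]$ be rational. Let $x^0$ have all coordinates $1+b2^{-K}$, and obtain $x^j$ from it by replacing coordinate $j$ with $1$. Suppose that $f(x^0)\ge3$ and $f(x^j)=1$ for $1\le j\le n$. Then every evaluator for $(f,1)$ has cost at least $n\,c(K)$ on some $x^j$ with $j\ge1$.*

*Proof.* Run the evaluator on $x^0$, answering every call with $1+b2^{-K}$. These answers are also valid for $x^j$, except possibly for calls on input $j$ with precision above $K$.

A correct output for $x^j$ is below $2$, and a correct output for $x^0$ is above $2$. So the evaluator must finish a call with precision above $K$ on every input. Let $j$ be an input for which this happens last. Up to that moment the run is also a run on $x^j$, and it has already cost at least $n\,c(K)$. ∎
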